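# Identification of Regular Discrete Cascades of Unknown Length at the One-Dimensional Nonparametric Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A discrete-time cascade of memoryless nonlinearities and stable ARMA filters is identified from one noisy record of its input and output. No inner signal is measured, and the characteristics need be neither parametric nor invertible. The cascade is assumed regular: filters between nonlinearities have infinite memory, filters preceding a nonlinearity have nonzero static gain, the characteristics are twice continuously differentiable and nowhere affine, and either they are nowhere polynomial or the filters satisfy an explicit nonresonance condition. It is shown that the input-output map then determines the length and, up to rescaling, every subsystem. For a bounded white input, sub-Gaussian output noise, and known bounds on length, orders, stability and smoothness, a least squares estimate recovers the length and all subsystems. For characteristics with $s\ge2$ derivatives, the $L^2$ error on compact subintervals of their ranges is $O(n^{-s/(2s+1)})$. The exponent is optimal and does not depend on the length.**

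## I. Introduction

What can be learned about a nonlinear system depends on what is assumed about its structure. A common assumption is that linear dynamical subsystems $L_i$ alternate with memoryless characteristics $\varphi_i$,

$$y=L_d\varphi_d(\cdots L_1\varphi_1(L_0u)\cdots),\tag{1}$$

and that only the two ends of the chain are accessible. For the Hammerstein system ($d=1$, $L_0=1$), Greblicki and Pawlak [6] showed that no parametric form of the characteristic is needed. Under a white input it is a regression function, up to constants, and a kernel estimate recovers it at the rate $n^{-2/5}$. The nonparametric approach was later carried over to Wiener and sandwich systems, which also have one nonlinearity; see [7], Mzyk [13], and Hu and Jiang [9].

Much less is known about longer chains. The uniqueness theorems of Boyd and Chua [2], [3] concern one nonlinearity, and Smith and Rugh [16] studied cascades whose nonlinearities are integer powers. Parametric methods are available; see Wills and Ninness [18] and the survey [15]. Linearization reveals only the product of the filters [14].

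The closest statistical result is that of Horowitz and Mammen [8]. They obtained the one-dimensional rate for the regression function of a nested model of any depth, and for its components when there is a single link function. For deeper models they left the rate of the components as a conjecture. Fronzi [5] proved uniqueness for analytic networks of unknown functions with one hidden layer. These models are static, whereas in (1) each characteristic acts on infinitely many dependent and unobserved arguments. We know of no published convergence rate for all the characteristics in (1) with general $d$.

In this paper such a rate is established for the regular cascades defined in Section II. The estimate $\hat S_n$ minimizes

$$\sum_{t=1}^n\bigl(Y_t-\hat y_t(\tilde S)\bigr)^2+\sqrt n\,\operatorname{length}(\tilde S)\tag{2}$$

over a finite set of cascades $\tilde S$, where $\hat y_t(\tilde S)$ is the simulated output. Under the conditions on input, noise and prior bounds given in Sections II and IV, it finds the length. After rescaling, it also satisfies

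$$\|\hat\varphi_i-\varphi_i\|_{L^2(J_i)}=O(n^{-s/(2s+1)}),\qquad i=1,\dots,d,$$

almost surely, for any compact interval $J_i$ inside the range of the input of $\varphi_i$. Thus, for $s=2$, the exponent $2/5$ of [6] holds for every characteristic, however deeply it is buried. Fitting the output at this rate is routine. The main work is to show that the error in every subsystem is at most a constant times the error in the output.

## II. Identification Problem

Let $z$ be the unit delay. A *filter* is a real rational function

$$L(z)=\sum_{j\ge0}k_jz^j=\frac{\prod(1-\zeta z)}{\prod(1-az)}$$

in lowest terms. The nonzero numbers $\zeta$ and $a$ are called its zeros and poles, and all $|a|<1$. We put $\|L\|=\sum|k_j|$. Note that $k_0=1$: gains are absorbed by the characteristics, and the total delay is assumed known and removed.

A *cascade of length* $d\ge1$ is a list $S=(L_0,\varphi_1,L_1,\dots,\varphi_d,L_d)$ with $\varphi_i\in C^1(\mathbb R)$. For an input $u$ with values in $[-1,1]$, its signals are

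$$x^1=L_0u,\qquad x^{i+1}=L_i\varphi_i(x^i),\qquad y=x^{d+1}.$$

They are bounded and have exponentially fading memory. Let $R_i$ be the interior of the interval of values taken by $x^i$ over all inputs. The cascade is *regular* if the following conditions hold.

(A) $L_i(1)\ne0$ for $0\le i<d$, and each of $L_1,\dots,L_{d-1}$ has at least one pole.

(B) Each $\varphi_i$ is $C^2$ on $R_i$ and is affine on no subinterval of $R_i$.

(C) Either no $\varphi_i$ is a polynomial on a subinterval of $R_i$, or the filters are *nonresonant*. This means that, for $1\le i<l\le d-1$, no pole of $L_l$ equals a zero of $L_i$ multiplied by one or more poles of $L_i,\dots,L_{l-1}$, repetitions allowed.

Nonresonance is automatic for $d\le2$ and for filters without zeros. For fixed orders it fails only on a null set of filters. The end filters may equal $1$, and poles and zeros of different filters may coincide.

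We observe $(U_t,Y_t)$, $t=1,\dots,n$, where $Y_t=y_t+\eta_t$. The $U_t$, $t\in\mathbb Z$, are independent and identically distributed on $[-1,1]$, with a density bounded away from zero. The noise is independent of the input and, for a fixed $v_0$ and all finite real sequences $(\lambda_t)$,

$$E\exp\Bigl(\sum\lambda_t\eta_t\Bigr)\le\exp\Bigl(v_0\sum\lambda_t^2\Bigr).\tag{3}$$

This covers sub-Gaussian white noise passed through any stable filter.

The units and origins of the inner signals cannot be recovered. Take nonzero $\kappa_2,\dots,\kappa_d$ and real $\gamma_1,\dots,\gamma_d$. Put $\kappa_1=\kappa_{d+1}=1$, $\beta_1=0$ and $\beta_{i+1}=L_i(1)\gamma_i$. The corresponding *rescaling* of $S$ has the same filters and the characteristics $\varphi_i^*$ defined by

$$\varphi_i^*(\kappa_ix+\beta_i)=\kappa_{i+1}\varphi_i(x)+\gamma_i .$$

Its signals are $\kappa_ix^i+\beta_i$. In particular, the output changes only by the constant $\beta_{d+1}$.

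For the proofs we fix an operating point of a regular cascade. Let $\theta_i$ be the value of $x^i$ under the constant input $\theta$. We choose $\theta\in(-1,1)$ and open intervals $I_i^*\ni\theta_i$, with closures in $R_i$, such that:

- $\varphi_i'\neq0$ on $I_i^*$;
- $\varphi_i$ is an exponential polynomial (possibly a polynomial) either on the whole of $I_i^*$ or on no subinterval of it.

This is possible by (A) and (B). Shrink the interval of admissible $\theta$ successively for $i=1,\dots,d$; at each step $\theta\mapsto\theta_i$ is a diffeomorphism.

Let $\mathfrak B$ be the set of inputs that equal $\theta$ up to some instant and always stay in a fixed small open interval around $\theta$. The values of $x^i$ on $\mathfrak B$ form an open interval $I_i\ni\theta_i$. We take $\mathfrak B$ so small that the closure of $I_i$ lies in $I_i^*$. Further shrinking is allowed.

## III. Identifiability of the Subsystems

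*Theorem 1:* Let $S$ be regular of length $d$, and let $\tilde S$ be any cascade of length at most $d$. Suppose that they have the same output for every input that equals $\theta$ up to some instant. Then $\tilde S$ has length $d$ and the same filters as $S$. Moreover, some rescaling of $\tilde S$ has characteristics equal to $\varphi_i$ on $R_i$, $i=1,\dots,d$.

*Remark 1:* If two regular cascades have the same input-output map, apply the theorem with the longer one as $S$. Hence the map also determines the length. Some condition on the inner filters is necessary, since two characteristics merge when $L_i=1$.

The idea is to reach $\varphi_i$ through the past. A suitable change of past inputs leaves the future of $x^1,\dots,x^{i-1}$ untouched and translates that of $x^i$ by a fixed sequence. It can be arranged to do the same in the competing cascade.

We shall use three lemmas, proved in the Appendix. In Lemmas 1 and 2 all variables are measured from their operating values, so that $\theta=\theta_i=\varphi_i(0)=0$, and inputs vanish in the remote past.

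By a *transfer function* we mean a real rational function $M(z)$ that is finite at $z=0$; stability is not required. A *signal of level 1* has the form $Mu$. A *signal of level $j+1$* is a finite sum of terms $Mg(\xi^1,\dots,\xi^r)$, where the $\xi$'s have level $j$, $g$ is $C^1$ and $g(0)=0$. Thus $x^i$ has level $i$. Functions needed only for inputs in $\mathfrak B$ are extended to $C^1$ functions arbitrarily.

*Lemma 1:* Consider a finite family of signals of levels at most $d$ that contains $x^1,\dots,x^d$. There is an open set $P\subset\mathbb R^T$, for some $T$, which has $0$ in its closure and the following property.

For every $i=2,\dots,d$ and $p\in P$ there is a $C^1$ curve $p(c)$ with $p(0)=p$. Apply $p(c)$ at times $1-T,\dots,0$, followed by an arbitrary input $w$. Then, for $t\ge1$, the signals of the family of level below $i$ do not depend on $c$, and those of level $i$ satisfy

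$$\xi_t(p(c),w)=\xi_t(p,w)+c\,e_t^\xi .\tag{4}$$

The sequence $e^\xi$ does not depend on $p$ or $w$. For $\xi=x^i$ its terms are nonzero and have distinct moduli.

*Lemma 2:* Let $\xi$ have level $i\le d$, let $g\in C^1$, and let $M$ be a transfer function. Suppose that one of the following identities holds on $\mathfrak B$:

(a) $g(\xi)=M\varphi_i(x^i)$, with $M(0)\ne0$;

(b) $\varphi_i'(x^i)\xi+g(x^i)=M\varphi_i(x^i)$.

Then $M$ is constant, and $\xi=\kappa x^i$ on $\mathfrak B$ for a constant $\kappa$.

The third lemma carries information from the operating point to the whole range.

*Lemma 3:* Let $Q_j\ni\theta_j$ be open intervals, and suppose that $R_j\not\subset Q_j$ for some $j$. Then there are indices $i,t$ and an input, equal to $\theta$ up to time $0$ and with values in $(-1,1)$, such that:

- $x^i_t$ is an endpoint of $Q_i$, and all other $x^j_\tau$, $j\le d$, $\tau\le t$, lie in $Q_j$;
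- every $x^j_\tau$, $j\le d$, $1\le\tau\le t$, has a nonzero gradient in $(u_1,\dots,u_t)$;
- $\prod_{j>i}\varphi_j'(x^j_t)\ne0$.

*Proof of Theorem 1:* Append identity subsystems to $\tilde S$ until its length is $d$. Measure the signals of each cascade from their values under the constant input $\theta$.

Suppose that $\tilde x^{i+1}=\kappa_{i+1}x^{i+1}$ on $\mathfrak B$ with $\kappa_{i+1}\ne0$. This is true for $i=d$, with $\kappa_{d+1}=1$. Then

$$\tilde\varphi_i(\tilde x^i)=\kappa_{i+1}\tilde L_i^{-1}L_i\,\varphi_i(x^i).$$

By Lemma 2(a), $\tilde L_i=L_i$ and $\tilde x^i=\kappa_ix^i$. Hence $\tilde\varphi_i(\kappa_ix)=\kappa_{i+1}\varphi_i(x)$ on $I_i$, and $\kappa_i\neq0$. Descending to $i=1$, we get $\tilde L_0=\kappa_1L_0$, so $\kappa_1=1$. By (B) no $\tilde\varphi_i$ is affine, so nothing was appended. Returning to the original variables, we obtain a rescaling of $\tilde S$ with unchanged output for which $\tilde\varphi_i=\varphi_i$ on $I_i$.

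Let $Q_j\ni\theta_j$ be the largest open interval on which $\tilde\varphi_j=\varphi_j$. If some $Q_j$ does not contain $R_j$, take the input of Lemma 3. For all nearby inputs the two cascades have the same signals before time $t$, and $\tilde x^i_t=x^i_t$. The two outputs at time $t$ are obtained by applying one and the same function to $\varphi_i(x^i_t)$ and $\tilde\varphi_i(x^i_t)$. These arguments coincide at the given input, and there the function has the nonzero derivative $\prod_{j>i}\varphi_j'(x^j_t)$. Thus $\tilde\varphi_i=\varphi_i$ near an endpoint of $Q_i$, which contradicts maximality. ■

## IV. Consistency of the Estimate

Fix integers $s\ge2$, $K\ge1$ and a number $0<\rho<1$. Let $\mathcal C_d$ consist of the cascades of length $d$ that satisfy the following bounds.

- Each filter has numerator and denominator of degree at most $K$, poles of modulus at most $\rho$, and norm at most $K$.
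- Each characteristic has $|\varphi_i(0)|\le K$ and derivatives of orders $1,\dots,s-1$ bounded by $K$. The last of these derivatives is Lipschitz with constant $K$.

Put $\mathcal C=\bigcup_{d\le K}\mathcal C_d$. Its members need not be regular. Their signals are bounded by a common constant $B$, and their memory fades at a common exponential rate. On $\mathcal C_d$ we use the distance

$$\sum_i\|L_i-\tilde L_i\|+\sum_i\sup_{|x|\le B}|\varphi_i(x)-\tilde\varphi_i(x)|.$$

The output is Lipschitz in this distance, uniformly in the input. Every sequence in $\mathcal C_d$ has a subsequence along which the filters converge in norm and the characteristics converge locally uniformly with their first derivatives.

By the Kolmogorov–Tikhomirov bound [12], the class of characteristics above has an $\varepsilon$-net in the uniform norm on $[-B,B]$ with at most $\exp(C\varepsilon^{-1/s})$ elements. The filters have finitely many parameters, so the same is true of $\mathcal C_d$. Put

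$$\varepsilon_n=n^{-s/(2s+1)},\qquad H=n\varepsilon_n^2=n^{1/(2s+1)}.$$

The estimate $\hat S_n$ minimizes (2) over the union of such $\varepsilon_n$-nets of $\mathcal C_1,\dots,\mathcal C_K$, a set of at most $e^{CH}$ cascades. The output $\hat y_t$ is computed with $U_t$ replaced by zero for $t\le0$. The length of $\hat S_n$ is denoted by $\hat d$.

*Theorem 2:* Let the true system $S\in\mathcal C_d$, $d\le K$, be regular. Then, almost surely, $\hat d=d$ for all large $n$ and $\|\hat L_i-L_i\|\to0$. Moreover, suitable rescalings of $\hat S_n$ have characteristics converging to $\varphi_i$ uniformly on $R_i$.

For cascades $\tilde S,\bar S$ with outputs $\tilde y,\bar y$, define

$$D_T(\tilde S,\bar S)^2=\inf\sum_{t=1}^T\int_{[-1,1]^T}(\tilde y_t-\bar y_t)^2\,du_1\cdots du_T .\tag{5}$$

The infimum is over all pasts $(u_t)_{t\le0}$ with $|u_t-\theta|\le1/T$ for $-T<t\le0$. The following lemma is proved in the Appendix.

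*Lemma 4:* For every $T$ there are $c,C>0$ such that, for every true system $\bar S\in\mathcal C_d$, $d\le K$, and every $n\ge2T$,

$$c\,nD_T(\hat S_n,\bar S)^2+(\hat d-d)\sqrt n\le CH$$

with probability at least $1-3e^{-H}$.

*Proof of Theorem 2:* Since $H=o(\sqrt n)$, Lemma 4 and the Borel–Cantelli lemma show that, almost surely, $\hat d\le d$ for large $n$ and $D_T(\hat S_n,S)\to0$ for every $T$. Any limit point $\tilde S$ of $\hat S_n$ therefore has length at most $d$ and satisfies $D_T(\tilde S,S)=0$ for all $T$. Letting $T\to\infty$ and using fading memory, we see that $\tilde S$ satisfies the hypothesis of Theorem 1. Since every subsequence has a limit point, the assertions follow. ■

## V. The Rate of Convergence

Let $S\in\mathcal C_d$, $d\le K$, be regular, and fix nondegenerate compact intervals $J_i\subset R_i$. For $\tilde S,\bar S$ of length $d$, put

$$\Delta(\tilde S,\bar S)=\sum_{i=0}^d\|\tilde L_i-\bar L_i\|+\inf\sum_{i=1}^d\|\tilde\varphi_i^*-\bar\varphi_i\|_{L^2(J_i)},$$

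where the infimum is over the rescalings of $\tilde S$. If the lengths differ, put $\Delta=1$.

*Theorem 3:* There are a neighborhood $\mathcal V$ of $S$ in $\mathcal C_d$ and constants $C,n_0$ such that, for every true system $\bar S\in\mathcal V$ and every $n\ge n_0$,

$$P\bigl\{\hat d=d\ \text{ and }\ \Delta(\hat S_n,\bar S)\le Cn^{-s/(2s+1)}\bigr\}\ge1-3\exp\bigl(-n^{1/(2s+1)}\bigr).$$

Conversely, suppose that the noise is white Gaussian with positive variance and that $\varphi_1$ satisfies its bounds with a constant smaller than $K$. Then there is $c>0$ such that, for large $n$, every estimate has $\Delta\ge cn^{-s/(2s+1)}$ with probability at least $1/2$ for some $\bar S\in\mathcal V$.

*Remark 2:* The constants depend on $S$ and on the intervals $J_i$, but the exponent does not. Systems in $\mathcal V$ need not be regular, so the conclusion survives small violations of (B) and (C).

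The theorem rests on the following deterministic inequality.

*Lemma 5:* There are $T$, $C$ and a neighborhood $\mathcal V$ of $S$ in $\mathcal C_d$ such that

$$\Delta(\tilde S,\bar S)\le C\,D_T(\tilde S,\bar S)$$

for all $\bar S\in\mathcal V$ and all $\tilde S\in\mathcal C$ of length at most $d$.

*Proof of Theorem 3:* Apply Lemma 4 with the $T$ of Lemma 5. On the event described there, $\hat d\le d$ for large $n$. If $\hat d<d$, then $D_T\ge1/C$, which is incompatible with Lemma 4 for large $n$. Hence $\hat d=d$, and $\Delta\le CD_T=O(\varepsilon_n)$.

For the converse, add to $\varphi_1$ sums of disjoint smooth bumps of height $\alpha\varepsilon_n$, supported in the left half of $J_1$. The smoothness bound leaves room for a constant times $(\alpha\varepsilon_n)^{-1/s}$ bumps. The Varshamov–Gilbert bound [17, Ch. 2] gives at least $\exp(c\alpha^{-1/s}H)$ systems in $\mathcal V$ whose first characteristics are at mutual $L^2(J_1)$ distance at least $c\alpha\varepsilon_n$.

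Suppose that two affine images of one function are within $\delta$ of two of these characteristics. On the right half of $J_1$ both characteristics equal the nonconstant $\varphi_1$. Hence the affine map relating the two images is within $O(\delta)$ of the identity, and the two characteristics are $O(\delta)$ apart. An estimate with $\Delta<c'\alpha\varepsilon_n$ therefore singles out the true system.

The Kullback–Leibler divergences between these systems are at most $C\alpha^2H$. Fano's inequality bounds the average error probability below by $1-(C\alpha^2H+\log2)/(c\alpha^{-1/s}H)$. This exceeds $1/2$ for small $\alpha$ and large $n$. ■

In proving Lemma 5 we must also control the unknown initial states. Call a sequence *decaying* if it is a finite linear combination of unit pulses and of sequences $t^l\lambda^t$ with $|\lambda|<1$. The next lemma is proved in the Appendix.

*Lemma 6:* Let $E^1,\dots,E^{d+1}$ be fixed decaying sequences. For $t\ge1$ define

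$$\omega^1=E^1,\qquad\omega^{i+1}=L_i[\varphi_i'(x^i)\omega^i]+E^{i+1},\tag{6}$$

with the filters started from rest at time $1$. If $\omega^{d+1}=0$ for all inputs in $\mathfrak B$ that equal $\theta$ up to time $0$, then all $E^i$ vanish.

We also use an elementary fact about changes of variables. Let $X_k\to X$ in $C^1$ near a point $u^*$, where $X$ is a submersion into $\mathbb R$ or $\mathbb R^2$. Let $\chi_k\to\chi$ uniformly, these functions being continuous and supported in a small ball around $u^*$. Completing $X$ to a coordinate system gives the following.

(F) The images of the measures $\chi_k\,du$ under $X_k$ have continuous densities, which converge uniformly to the density of the image of $\chi\,du$ under $X$. The limit density is $C^1$ if $X\in C^2$ and $\chi\in C^1$. It is positive at $X(u^*)$ if $\chi\ge0$ and $\chi(u^*)>0$.

*Proof of Lemma 5:* Suppose that the lemma is false. Then there are $\bar S_k\to S$, cascades $\tilde S_k$, and pasts admissible in (5) for $T=k$, such that $\Delta_k>kD_k$. Here $\Delta_k=\Delta(\tilde S_k,\bar S_k)$, and $D_k^2$ is the sum in (5) for the chosen past. As $\Delta_k$ is bounded, $D_k\to0$. We pass to subsequences freely and often omit the index $k$.

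*Step 1: normalization.* By Theorem 1, applied to a limit of $\tilde S_k$, the length of $\tilde S_k$ is $d$. After a rescaling, its filters converge to $L_i$. Its characteristics converge, locally uniformly with their derivatives, to functions equal to $\varphi_i$ on $R_i$.

By a *test input* we mean a word $p\in P$, from Lemma 1 for the family $x^1,\dots,x^d$, followed by one more letter, such that every $x^j$ stays in $I_j^*$. We start it at time $1$ and denote its last instant by $t$. At a test input, the pair $(x^i_t,x^j_\tau)$ is a submersion whenever $(j,\tau)\ne(i,t)$ and $1\le\tau\le t$. For $\tau=t$ this follows from (4). For $\tau<t$ it follows by varying $u_\tau$ and $u_t$.

Shrink $\mathfrak B$ so that every point of the closure of $I_i$ is the value of $x^i_t$ at a test input. Fix compact intervals $J_i^0\subset I_i$ containing $\theta_i$ in their interiors.

Put $h_i=\tilde\varphi_i-\bar\varphi_i$. By a further rescaling, tending to the identity, we make $h_i$ orthogonal in $L^2(J_i^0)$ to $1$ and, if $i<d$, also to $\varphi_i$. This is done successively for $i=1,\dots,d$, by solving linear equations for $\kappa_{i+1},\gamma_i$ whose matrix tends to a nonsingular Gram matrix. Let $\mu$ be the constant that the rescalings add to the output.

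*Step 2: the difference equation.* Regard $u_1,u_2,\dots$ as variables, and let all filters act from time $1$ on. Let $F^{i+1}$ be the difference between the free responses of $\tilde L_i$ and $\bar L_i$ caused by the past. The differences $\xi^i=\tilde x^i-\bar x^i$ satisfy

$$\begin{aligned}\xi^1&=(\tilde L_0-\bar L_0)u+F^1,\\ \xi^{i+1}&=\tilde L_i[\Lambda^i\xi^i+h_i(\bar x^i)]+(\tilde L_i-\bar L_i)\bar\varphi_i(\bar x^i)+F^{i+1},\end{aligned}\tag{7}$$

where $\Lambda^i$ is the mean of $\tilde\varphi_i'$ between $\bar x^i$ and $\tilde x^i$. On every finite horizon, $\bar x^i\to x^i$ in $C^1$ and $\Lambda^i\to\varphi_i'(x^i)$ uniformly. Here $x^i$ is the signal of $S$ with the constant past $\theta$. Put

$$\delta_k=\sum_i\|h_i\|_{L^2(J_i^0)}+\sum_i\|\tilde L_i-\bar L_i\|+\sum_i\|F^i\|+|\mu|,$$

where $\|F\|=\sum_t|F_t|$. Solving (7), we find that for each fixed $t$ the output difference before rescaling is

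$$\sum_{j=1}^d\sum_{\tau=1}^ta^k_{j,\tau}\,h_j(\bar x^j_\tau)+b^k .\tag{8}$$

Its $L^2$ norm is $O(D_k)$, and $|b^k|\le C\delta_k$. The continuous coefficients $a^k_{j,\tau}$ converge uniformly to limits $a_{j,\tau}$, with $a_{i,t}=\prod_{j>i}\varphi_j'(x^j_t)$.

*Step 3: from the operating point to the whole range.* Let $Q_j\ni\theta_j$ be the largest open interval on whose compact subsets the $L^2$ norm of $h_j$ is $O(\delta_k+D_k)$. Suppose that some $Q_j$ does not contain $R_j$, and restrict (8) to a small ball around the input of Lemma 3. By (F), every term except the one indexed by $(i,t)$ is $O(\delta_k+D_k)$ in $L^2$. Since $a_{i,t}\ne0$, (F) gives the same bound for $h_i$ near an endpoint of $Q_i$. This contradicts maximality.

Hence $R_j\subset Q_j$ for all $j$, and $\Delta_k=O(\delta_k+D_k)$. Together with $\Delta_k>kD_k$, this yields $\delta_k>0$ for large $k$ and $D_k=o(\delta_k)$.

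*Step 4: passage to the limit.* By Step 3 we may assume that $g_{k,i}=h_i/\delta_k$ converges weakly in $L^2_{\rm loc}(R_i)$ to some $g_i$. As power series, $\tilde L_i-\bar L_i$ and $F^i$ are rational, of degrees at most $2K$, with poles of modulus at most $\rho$. Such series of norm at most $1$ form a compact set. After division by $\delta_k$ they therefore converge in norm to limits $\dot L_i,\dot F^i$, with $\dot L_i(0)=0$. Also $\mu/\delta_k\to\dot\mu$, and $b^k/\delta_k\to b$ uniformly.

By (F) and (8),

$$\sum_{j,\tau}a_{j,\tau}\,g_j(x^j_\tau)+b=0\tag{9}$$

almost everywhere near any input at which every $x^j$ stays in $I_j^*$. By (B), $a_{j,\tau}$ and $b$ are $C^1$ there, and the signals are $C^2$.

Take a smooth bump $\chi\ge0$ centered at a test input. Multiply (9) by $\chi/a_{i,t}$ and take its image under $x^i_t$. By (F),

$$\Gamma(v)g_i(v)=-\sum_{(j,\tau)\ne(i,t)}\int\Gamma_{j,\tau}(v,v')g_j(v')\,dv'-\Gamma_0(v),$$

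where all the $\Gamma$'s are $C^1$ with compact support, and $\Gamma>0$ at the tested value. Hence $g_i$ is $C^1$ near the closure of $I_i$, and (9) holds at every input of $\mathfrak B$ that starts at time $1$.

*Step 5: the limit vanishes.* On $\mathfrak B$, with the filters now acting on the whole time axis, define

$$\dot x^1=\dot L_0u,\qquad\dot x^{i+1}=L_i[\varphi_i'(x^i)\dot x^i+g_i(x^i)]+\dot L_i\varphi_i(x^i).\tag{10}$$

Equation (9) says that the solution of the limiting form of (7) has last component $\dot\mu$. That solution differs from $\dot x$ by a solution $\omega$ of (6), in which $E^i$ is $\dot F^i$ minus the free response in (10). By stability, $\omega_t\to0$ uniformly over the inputs. Delaying a given input indefinitely, we obtain $\dot x^{d+1}=\dot\mu$. Hence $\omega^{d+1}=0$, and Lemma 6 gives $E^i=0$ for all $i$.

Let $\alpha_i$ be the value of $\dot x^i$ under the constant input. Then $\dot x^i-\alpha_i$ has level $i$. Suppose that $\dot x^{i+1}-\alpha_{i+1}=\kappa_{i+1}(x^{i+1}-\theta_{i+1})$, which is true for $i=d$ with $\kappa_{d+1}=0$. Then (10) gives

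$$\varphi_i'(x^i)(\dot x^i-\alpha_i)+G_i(x^i)=\bigl(\kappa_{i+1}-\dot L_i/L_i\bigr)\bigl[\varphi_i(x^i)-\varphi_i(\theta_i)\bigr],\tag{11}$$

where $G_i$ is $g_i+\alpha_i\varphi_i'$ minus its value at $\theta_i$. By Lemma 2(b) and $\dot L_i(0)=0$, we get $\dot L_i=0$ and $\dot x^i-\alpha_i=\kappa_i(x^i-\theta_i)$. Descending to $i=1$ gives $\dot L_0=\kappa_1L_0$, so $\dot L_0=0$ and $\dot x^1=0$.

Now ascend. If $\dot x^i=0$, then (11) shows that $g_i$ is a linear combination of $1$ and $\varphi_i$ on $I_i$, and is constant if $i=d$. The orthogonality imposed in Step 1 forces $g_i=0$ on $I_i$, and so $\dot x^{i+1}=0$. It follows that $\dot\mu=0$ and that the free responses in (10) vanish. Therefore $\dot F^i=E^i=0$ and $b=0$.

*Step 6: strong convergence.* Take a test input for a point of $J_i^0$. Divide (8) by $\delta_k$, multiply by $\chi\,g_{k,i}(\bar x^i_t)/a^k_{i,t}$, and integrate. The total tends to zero, and so does the term containing $b^k$. By (F), each term with $(j,\tau)\ne(i,t)$ has the form

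$$\iint\Gamma^k_{j,\tau}(v,v')\,g_{k,i}(v)\,g_{k,j}(v')\,dv\,dv',$$

with uniformly convergent kernels supported in a fixed compact set. The limit kernel defines a compact operator, $g_{k,i}$ tends weakly to zero near the tested value, and $g_{k,j}$ is bounded. Hence these terms tend to zero. (A similar compactness argument is used for additive models in [4].)

What remains is $\int\chi\,g_{k,i}(\bar x^i_t)^2\,du\to0$. By (F) and a finite covering, $g_{k,i}\to0$ in $L^2(J_i^0)$. Every summand in the definition of $\delta_k$ is thus $o(\delta_k)$, which is impossible. ■

## VI. Final Remarks

Inner filters with finite memory are not covered by the proofs, and neither are polynomial characteristics combined with resonant filters. The second restriction is intrinsic to Lemma 1. Take $d=3$, $L_1=(1-\zeta z)/(1-az)$, $\varphi_2(x)=x^2$ and $L_2=1/(1-a\zeta z)$. With $w=\varphi_1(x^1)$ and $v=(1-az)^{-1}w$, a direct calculation gives

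$$a\,x^3=\zeta L_2[w\cdot w]+(a-\zeta)\,v\cdot v .$$

So the third signal $x^3$ is a memoryless function of signals of level 2 and cannot be translated while they stay fixed. We do not know whether Theorem 1 can fail in such cases.

Noise entering after the last nonlinearity is covered by (3) when it is sub-Gaussian. Noise entering earlier is not. The estimate uses the bounds $s,K,\rho$ and requires a search over a large finite set, and no claim is made about its computational efficiency. The lower bound concerns the characteristics; the filters may admit a faster rate.

## Appendix

We begin with a variant of the classical description of finite-dimensional translation invariant spaces [1].

*Lemma 7:* Suppose that $\varphi=\varphi_i$ is not a polynomial on $I_i^*$. Let $e_1,\dots,e_N$ be nonzero with distinct moduli, and let $c_0>0$. Let $O\subset\mathbb R^N$ be a nonempty open set such that $x_t+ce_t\in I_i^*$ for $x\in O$, $|c|<c_0$. Then, for some $x\in O$, the $N$ functions $c\mapsto\varphi'(x_t+ce_t)$ are linearly independent on $|c|<c_0$.

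*Proof:* Suppose first that $\varphi$ is an exponential polynomial, and let $\Lambda>0$ be the largest modulus of its exponents. For the $t$th function that modulus is $\Lambda|e_t|$. These numbers are distinct, so any $x$ will do.

Otherwise choose the $x_t$ one at a time from the sides of a box in $O$. A choice can be impossible only if the translates $\varphi'(x+\cdot)$, with $x$ in an interval, lie in a finite-dimensional space. That space then contains all distributional derivatives of one translate. So $\varphi'$ solves a linear differential equation with constant coefficients on an interval, contrary to the choice of $I_i^*$. ■

### Proof of Lemma 1

*Realization.* Fix a pole $a_j$ of $L_j$, $1\le j<d$. Define finite sets $\mathcal B_j$ downward, starting from $\mathcal B_{d-1}=\{a_{d-1}\}$. The set $\mathcal B_{j-1}$ consists of $a_{j-1}$ and, if $\varphi_j$ is a polynomial of degree $q$ on $I_j^*$, of the numbers $b/a_{j-1}^{q-1}$, $b\in\mathcal B_j$. For $b\in\mathcal B_j$ introduce complex signals $\psi_{j,b}$ and $\chi_{j,b}$ by

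$$\psi_{t+1}=b\psi_t+\varphi_j(x^j_t),\qquad\chi_{t+1}=b\chi_t+x^{j+1}_t .$$

Collecting, level by level, the states of all transfer functions used to build the family, we obtain a system

$$\sigma^j_{t+1}=A_j\sigma^j_t+\Phi_j(\sigma^1_t,\dots,\sigma^{j-1}_t,u_t),\qquad j=1,\dots,d.$$

The $\Phi_j$ are $C^1$ and vanish at zero, and $\Phi_1$ is linear. We include in $\sigma^{j+1}$ a minimal realization of $L_j$, called the $L_j$-block, and the real and imaginary parts of $\psi_{j,b},\chi_{j,b}$. Let $m$ be the total dimension.

A signal of level $j$ is a linear function of $\sigma^j_t$ plus a function of $(\sigma^{<j}_t,u_t)$. Adding $v$ to $\sigma^j$ at time $1$, with $\sigma^{<j}$ unchanged, therefore adds to the signal a sequence independent of the later inputs. For $x^j$ we denote this sequence by $e(v)$. It is linear in $v$ and depends only on the $L_{j-1}$-block of $v$.

*Available translations.* We use a maximal rank argument of the kind familiar from accessibility theory [10]. A *word* is a finite input longer than $m$, applied from the zero state. Derivatives with respect to a word are always taken with its last $m$ letters frozen. Let $W_j(p)$ be the range of the derivative of the final value of $\sigma^{\le j}$, and let $r_j(p)$ be its dimension.

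A solution of the unforced variational equation that vanishes at some time vanishes within $m$ steps. Indeed, its first component evolves by $A_1$ and vanishes within $\dim\sigma^1$ steps; its second then evolves by $A_2$, and so on. Hence appending a letter maps $W_j(p)$ injectively into the space of the longer word. Prepending zeros does not decrease $W_j$. By semicontinuity, prepending sufficiently small letters does not decrease $r_j$.

Let $r_j^*$ be the maximum, over all lengths, of $\limsup_{p\to0}r_j(p)$, and put $r_0^*=0$. Call $p$ *rich* if $r_j(p)\ge r_j^*$ for all $j$. Richness is an open condition and is preserved by appending letters. There are arbitrarily small rich words of some length $T$: concatenate small words attaining $r_1^*,\dots,r_d^*$, each much smaller than the next.

Sufficiently small rich words of any given length have $r_j=r_j^*$. For such words the space

$$V_j(p)=\{v:(0,v)\in W_j(p)\}$$

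has dimension $r_j^*-r_{j-1}^*$ and is continuous in $p$. It satisfies $V_j(0p)=V_j(p)$ and $V_j(pw)=A_j^{|w|}V_j(p)$, where $|w|$ is the length of $w$.

Let $p,p'$ be small rich words of equal length, and let $p''$ be a small rich word of length $T$. Then $V_j(p''p)=V_j(p''p')$. Letting $p''\to0$ gives $V_j(p)=V_j(p')$. Comparing $p$, $0p$ and $p0$, we conclude that $V_j(p)$ is a fixed space $V_j$ with $A_jV_j=V_j$.

Let $P$ be the set of small rich words of length $T$. The rank is constant near $p\in P$. So for $v\in V_j$ there is a continuous vector field, of size $O(|v|)$, which the derivative of $\sigma^{\le j}$ maps to $(0,v)$. An integral curve $p(c)$ changes $\sigma^{\le j}$ by exactly $(0,cv)$. This proves (4). It remains to choose $v$.

*Claim:* For $1\le j<d$ and $b\in\mathcal B_j$, the coordinate $\psi_{j,b}$ does not vanish identically on $V_{j+1}$.

This suffices. As a signal, $\psi_{j,a_j}$ is a left eigenvector of the $L_j$-block applied to the state of that block. By the claim, the projection of the complexification of $V_{j+1}$ onto the block is an invariant subspace containing an eigenvector for $a_j$. By observability, $e_t(v)=a_j^t$ for some $v$ in this complexification. Thus $e_t=\operatorname{Re}(\kappa a_j^t)$ is available for every $\kappa\in\mathbb C$. Since $0<|a_j|<1$, these numbers are nonzero with distinct moduli for $\kappa$ outside countably many lines.

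We prove the claim by induction on $j$. Suppose that $\psi=\psi_{j,b}$ vanishes on $V_{j+1}$, and write $x=x^j$. Follow $p\in P$ by a small word $w$ of length $N$. Every variation $\delta w$ that leaves the final $\sigma^{\le j}$ unchanged to first order then satisfies

$$\sum_{t=1}^Nb^{-t}\varphi_j'(x_t)\,\delta x_t=0.\tag{12}$$

For $N=2m+1$ there is such a variation $\delta w\ne0$, and then $\delta x\ne0$. Also, $(x_1,\dots,x_N)$ fills an open set as $w$ varies.

*Case $j=1$.* By linearity, one $\delta w$ and one $\delta x$ serve for all $w$. Then (12) makes $\varphi_1'$ constant on an interval, contrary to (B).

*Case $j\ge2$, $\varphi_j$ not a polynomial on $I_j^*$.* By the induction hypothesis, the curve $p(c)$ of level $j$ is available. Replacing $p$ by $p(c)$ does not affect the variational equations of levels at most $j$. So (12) holds with $x_t+ce_t$ in place of $x_t$ and the same $\delta x$. As $w$ is arbitrary, this contradicts Lemma 7.

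*Case $j\ge2$, $\varphi_j$ a polynomial of degree $q\ge2$ on $I_j^*$.* Take $w$ rich, and $p$ so small that the variations of $w$ alone span $W_j(pw)$. Near $pw$, the final $\sigma^{\le j}$ has constant rank, and $d\psi$ vanishes on the kernel of its derivative. By the rank theorem, the final $\psi$ is locally a $C^1$ function of the final $\sigma^{\le j}$. Let $\Theta(v)$ be this function at $\sigma^{\le j}(pw)+(0,v)$, for small $v\in V_j$.

Given $v'\in V_j$, choose $\delta w$ that produces the final variation $(0,v')$. Translating the state after $p$ by a small $v\in V_j$, we get

$$d\Theta(A_j^Nv)[v']=\sum_{t=1}^Nb^{N-t}\varphi_j'\bigl(x_t+e_t(v)\bigr)\delta x_t .\tag{13}$$

Let $V^0$ consist of the vectors of $V_j$ whose $L_{j-1}$-block is zero. Then $A_jV^0=V^0$ and $e(v)=0$ on $V^0$. By (13), $d\Theta$ is invariant under small translations $v'\in V^0$. Thus $\Theta(\cdot+v')-\Theta$ is constant, and so is $d\Theta(\cdot)[v']$.

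For $v'\in V^0$, the part of (13) of degree $q-1$ in $v$ must therefore vanish:

$$\sum_tb^{-t}e_t(v)^{q-1}\delta x_t=0 .$$

This identity extends to complex $v$, so by induction we may take $e_t=a_{j-1}^t$. It then says that $\chi=\chi_{j-1,b'}$ vanishes on $V^0$, where $b'=b/a_{j-1}^{q-1}$.

By (C), $b'$ is not a zero of $L_{j-1}$. The series connection of the $L_{j-1}$-block and $\chi$ is therefore controllable [11], and its eigenspace for $b'$ is the $\chi$-axis. The projection of the complexification of $V_j$ onto this connection is invariant and meets that axis only at zero. Hence it has no component in the generalized eigenspace for $b'$, and the left eigenvector for $b'$ annihilates it. As a signal, that left eigenvector is a nonzero multiple of $\psi_{j-1,b'}$. This contradicts the induction hypothesis. ■

### Proof of Lemma 2

Write $x=x^i$ and $\varphi=\varphi_i$, and let $G$ be the left side of the identity. Use (4) with a small $p$, and write $e,\tilde e$ for the translations of $x,\xi$. For $i=1$, omit $p$ and add $cL_0^{-1}e$ to $w$ on a finite horizon, where $e_t=2^{-t}$; then (4) holds by linearity. Put $\kappa_t=\tilde e_t/e_t$ and $h_t(c)=\varphi'(x_t+ce_t)$.

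The derivatives of $x_t$ and $\xi_t$ with respect to $w_t$ do not depend on $c$, and the first is nonzero. Differentiating the identity in $w_t$ gives, in the two cases,

$$\begin{aligned}&\text{(a)}\quad g'(\xi_t+c\tilde e_t)=\lambda_th_t(c),\qquad\lambda_t\ne0,\\&\text{(b)}\quad\varphi''(x_t+ce_t)(\xi_t+c\tilde e_t)+g'(x_t+ce_t)=\lambda_th_t(c),\end{aligned}\tag{14}$$

with $\lambda_t$ independent of $c$. We show that $\xi_t-\kappa_tx_t$ does not depend on $w$.

Suppose first that $\varphi$ is not a polynomial on $I_i^*$. By (14), $dG_t/dc=\nu_th_t(c)$ with $\nu_t$ independent of $c$. Write $M=\sum_{l=0}^mb_lz^l/\sum_{l=0}^ma_lz^l$ with $a_0=1$. Clearing the denominator and differentiating in $c$, we get

$$\sum_{l=0}^m(a_l\nu_{t-l}-b_le_{t-l})\,h_{t-l}(c)=0,\qquad m<t\le2m+1.$$

By Lemma 7, we may choose $w$ so that all the coefficients vanish. The terms with $l=0$ give $\nu_t=b_0e_t$ for $m<t\le 2m+1$. The equation for $t=2m+1$ then gives $b_l=b_0a_l$. So $M$ is constant.

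The identity can now be solved for $\xi$: in case (a) because $g'\ne0$ on the range of $\xi$, and in case (b) because $\varphi'\ne0$. Thus $\xi_t$ is a $C^1$ function of $x_t$. By (4), its derivative is $\kappa_t$ for all $w$, as required.

Next let $\varphi$ be a polynomial of degree $q\ge2$ on $I_i^*$. In case (a), (14) shows that $\tilde e_t\ne0$ and that $g'$ is locally a polynomial of degree $q-1$ on the interval of values of $\xi_t$. It is therefore a single polynomial there. Comparing the two leading coefficients in $c$ gives

$$(\xi_t-\xi_*)/\tilde e_t=(x_t-x_*)/e_t,$$

where $\xi_*$ and $x_*$ are the means of the roots of $g'$ and $\varphi'$.

In case (b), put $v=x_t+ce_t$. Then (14) becomes

$$g'(v)+\kappa_tv\varphi''(v)=\lambda_t\varphi'(v)-(\xi_t-\kappa_tx_t)\varphi''(v)$$

for $v$ near $x_t$. Since $\varphi'$ and $\varphi''$ are linearly independent on every interval, $\xi_t-\kappa_tx_t$ is locally constant in $w$, and hence constant.

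In all cases, letting $p\to0$ gives $\xi_t=\kappa_tx_t$ for the inputs of $\mathfrak B$ that start at time $1$. By time invariance, $\kappa_t=\kappa_1$ and $\xi=\kappa_1x$ on $\mathfrak B$. Then $(M\varphi(x))_t$ is a function of $x_t$ alone, while $(x_1,\dots,x_t)$ fills an open set. So $M$ is constant. ■

### Proof of Lemma 3

Apply Lemma 1 to $x^1,\dots,x^d$. Choose a ball $O\subset P$ so close to the constant input that every $x^j$ stays in $Q_j\cap I_j^*$ under any $p\in O$ followed by the constant input $\theta$.

For $t\ge1$ consider the map $(p,w)\mapsto(x^1_t,\dots,x^d_t)$ on $O\times(-1,1)^t$. The direction $w_t$ and the curves of Lemma 1 give a triangular Jacobian with nonzero diagonal. So the map is a submersion, and its image is open and connected. The image meets the box $\prod Q_j$.

By fading memory and the hypothesis, the image is not contained in the box for some $t$. Take the least such $t$. The image then meets the boundary of the box. Being open, it contains a boundary point at which exactly one coordinate, say the $i$th, is an endpoint, and at which $\varphi_j'\ne0$ for all $j\ne i$. Here we use that the zeros of $\varphi_j'$ are nowhere dense in $R_j$.

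A preimage of this point, shifted in time, is the required input. The gradients are nonzero during $p$ because $x^j\in I_j^*$, and afterwards because of the submersion property. ■

### Proof of Lemma 4

For a cascade $\tilde S$ of the net, put $\hat g_t=\hat y_t(\tilde S)-\bar y_t$ and $g_t=\tilde y_t-\bar y_t$. By fading memory, $\sum_t(\hat g_t-g_t)^2\le C$. Conditioning on the input and using (3), Markov's inequality and a union bound, we have

$$\Bigl|2\sum_t\eta_t\hat g_t\Bigr|\le\tfrac12\sum_t\hat g_t^2+CH$$

for the whole net, with probability at least $1-2e^{-H}$. Compare $\hat S_n$ in (2) with a cascade of the net within $\varepsilon_n$ of $\bar S$. This gives

$$\tfrac14\sum_tg_t(\hat S_n)^2+(\hat d-d)\sqrt n\le CH.$$

Now take $\lfloor n/2T\rfloor$ consecutive blocks of length $2T$, and let $Z_j$ be the sum of $g_t^2$ over the $j$th block. Then $0\le Z_j\le C_1$ for a constant $C_1$. With a fixed positive probability, the first $T$ inputs of a block are within $1/T$ of $\theta$. The remaining $T$ inputs have a density bounded below. Hence the conditional mean of $Z_j$, given the inputs before its block, is at least $cD_T(\tilde S,\bar S)^2$.

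Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning yields

$$E\exp\Bigl(-\sum_jZ_j/C_1\Bigr)\le\exp\bigl(-c'nD_T(\tilde S,\bar S)^2\bigr).$$

Markov's inequality and a union bound give $\sum_tg_t^2\ge c''nD_T^2-CH$ for the whole net, with probability at least $1-e^{-H}$. Combining the two bounds proves the lemma. ■

### Proof of Lemma 6

Measure the variables from their operating values. Let $v^i$ be the solution of (6) for the zero input, so that $v^{d+1}=0$. The $v^i$ are decaying, and they all vanish only if all $E^i$ do. The differences $\nu^i=\omega^i-v^i$ satisfy

$$\nu^1=0,\qquad\nu^{i+1}=L_i\bigl[\varphi_i'(x^i)\nu^i+(\varphi_i'(x^i)-\varphi_i'(0))v^i\bigr].$$

Let $\mathcal N$ be the complex space of decaying tuples $(v^1,\dots,v^d)$ for which $\nu^{d+1}=0$ for all the inputs considered. We must show that $\mathcal N=\{0\}$. Taking $u_1=0$, we see that $\mathcal N$ is invariant under the left shift.

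Suppose that $\mathcal N\ne\{0\}$. Let $j$ be the largest index such that some nonzero element has $v^1=\dots=v^{j-1}=0$. The shifts of this element span a finite-dimensional space, which contains an eigenvector of the shift,

$$v^i_t=\alpha_i\lambda^{t-1},\qquad|\lambda|<1,$$

with $\alpha_i=0$ for $i<j$ and $\alpha_j\ne0$.

Suppose first that $\lambda\ne0$. Write $\nu^i_t=\lambda^{t-1}\xi^i_t$. Then $\xi^1=0$ and

$$\xi^{i+1}=L_i(z/\lambda)\bigl[\varphi_i'(x^i)\xi^i+\alpha_i(\varphi_i'(x^i)-\varphi_i'(0))\bigr].$$

So $\xi^i$ is a complex signal of level $i$, and $\xi^{d+1}=0$ on $\mathfrak B$.

Suppose that $\xi^{i+1}=\kappa_{i+1}x^{i+1}$. Apply Lemma 2(b) to real and imaginary parts. It shows that $\xi^i=\kappa_ix^i$ and that $\kappa_{i+1}L_i(z)/L_i(z/\lambda)$ is constant. For $1\le i<d$ the filter $L_i$ is nonconstant and $|\lambda|<1$, so $\kappa_{i+1}=0$. Descending from $i=d$, we conclude that all $\xi^i$ vanish. Then $\varphi_j'(x^j)=\varphi_j'(0)$ on $\mathfrak B$, contrary to (B).

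Now suppose that $\lambda=0$, so that the $v^i$ are pulses at time $1$. By (B) there are arbitrarily small $u_1$ with $\varphi_j'(x^j_1)\ne\varphi_j'(0)$. For such an input, $\nu^i=0$ for $i\le j$, and $\nu^{j+1}$ is a nonzero multiple of the impulse response of $L_j$. If $j=d$, this is already a contradiction.

If $j<d$, then from time $2$ on $\nu$ solves (6), with filters restarted at time $2$ and with free responses $E^i(u_1)$ that do not depend on the later inputs. These vanish for $i\le j$, and $E^{j+1}(u_1)\ne0$ because $L_j$ has a pole. They lie in a fixed finite-dimensional space of decaying sequences. Normalize the tuple $E(u_1)$ and let $u_1\to0$ along a convergent subsequence. After a shift of the clock, the limit gives a nonzero element of $\mathcal N$ whose first $j$ components vanish. This contradicts the choice of $j$. ■
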